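# The Price of Levels in Batch Query Answering Under Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian matrix mechanism answers a workload of linear queries by measuring a second set of queries, the strategy. Li and Miklau proposed building the strategy from at most $k$ *levels*, each a histogram over a partition of the $n$ cells. We determine how close any such strategy can come to the optimal total error in the worst case, allowing arbitrary partitions and level weights. For real workloads of rank at most $r$, we find the worst ratio up to absolute constants for all $n$, $r$ and $k$. For fixed $r$ and $k$ it is $\Theta(n^{(r/(r+2))^{k-1}})$. With no bound on the rank and $2\le k\le n$, it is $\Theta(n/(k\ln(en/k)))$. This last lower bound holds on predicate workloads, against every strategy with $k$ nonzero entries per column. With no bound on $k$, the recently proved propeller theorem implies that the supremum of the ratio over all domains and workloads is exactly $8\pi/9$.

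## 1 Introduction

Differential privacy [5] protects individuals by perturbing the answers to queries. When a batch of linear queries is known in advance, the matrix mechanism [11] can reduce the perturbation. It adds noise to a well-chosen strategy and derives the requested answers by regression.

Li and Miklau [12] search for strategies made of levels. A level partitions the domain and counts each part, so a record contributes to only $k$ measurements of a $k$-level strategy. Their Level Selection Algorithm (LSA) adds levels greedily, up to a limit $k$. In their experiments on range queries, a number of levels far below $n$ brings the error close to their singular value lower bound. They prove no approximation guarantee. We ask for the best guarantee that *any* choice of $k$ levels could offer.

The question is already nontrivial for a single query. Suppose we want total income, and cell $i$ stands for an income $w_i\in[0,1]$, with $\max_i w_i=1$. Measuring this query directly has error 1 in suitable units. If the incomes are distinct, a single level must count every cell separately, and its error can be about $n$. With two levels, we can count $m$ income brackets and use the cell counts only to correct the rounding. The error is $O(m+n/m^2)$, which is $O(n^{1/3})$ for the best $m$. Three levels give $O(n^{1/9})$. We show that these exponents are optimal, and we extend them to every rank.

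Sec. 3 states our results. The main one gives the worst-case ratio for all $n$, $r$ and $k$, up to absolute constants. It implies that
$$\frac{\ln\ln(en/r)}{\ln(1+2/r)}\pm O(r)$$
levels are necessary and sufficient for a constant ratio on all workloads of rank at most $r$. The second result gives a workload of $O(k\ln(en/k))$ predicate queries on which $k$ levels lose a factor $\Omega(n/(k\ln(en/k)))$. The third identifies the loss that remains with unlimited levels. Sec. 4 constructs the strategies that match the main lower bound. The proofs are in the appendix.

The lower bounds apply to LSA and to any improved search over levels. The upper bounds concern the best choice of levels, and we do not claim that LSA attains them.

## 2 Background

### 2.1 Workloads, strategies and error

The data is a vector $x$ of $n$ cell counts. A workload $W$ and a strategy $A$ are real matrices with $n$ columns, whose rows are queries. A *predicate query* has coefficients in $\{0,1\}$. We write $|\cdot|$ for the Euclidean norm, and $\Delta(A)$ for the largest norm of a column of $A$. The letters $c,C$ denote positive absolute constants that may change from line to line.

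The $(\epsilon,\delta)$-matrix mechanism releases $Ax$ with Gaussian noise proportional to $\Delta(A)$, and multiplies the result by $WA^+$. We omit the factor that depends on $\epsilon$ and $\delta$, since it cancels in every ratio. The total squared error [11, 13] is then
$$\mathrm{Error}_A(W)=\Delta(A)^2\min\{\|V\|_F^2: VA=W\},$$
and is infinite if no such $V$ exists. Let $\mathrm{Opt}(W)=\inf_A \mathrm{Error}_A(W)$. We write $w_i$, $a_i$, $v_t$ for the columns of $W$, $A$, $V$. Taking $A=W$ shows that a workload with $d$ rows has
$$\mathrm{Opt}(W)\le d\,\Delta(W)^2. \tag{1}$$

**Proposition 2.1 (Normal form).** *If $W$ has rank at most $d$, then $W=VA$, where $A$ has $d$ rows, $\Delta(A)\le1$, the columns of $V$ are orthogonal, and $\|V\|_F^2=\mathrm{Opt}(W)$.*

*Proof.* In any factorization, restrict $V$ to the column space of $A$, so that it has the same rank as $W$. Then project the columns of $A$ onto the row space of $V$. Neither $\|V\|_F$ nor $\Delta(A)$ increases. So $d$ rows suffice, and the infimum is attained by compactness. Finally, change to a basis of right singular vectors of $V$. ∎

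### 2.2 The level selection problem

**Definition 2.1.** A *level* is the 0/1 matrix whose rows indicate the parts of a partition of the cells. A *$k$-level strategy* stacks at most $k$ levels, with the $j$th multiplied by $\sqrt{\beta_j}$ for some weight $\beta_j>0$.

We also use two larger classes. A strategy is *$k$-sparse* if each column has at most $k$ nonzero entries. It is a *predicate strategy* if each row is a positive multiple of a predicate query. A $k$-level strategy has both properties. LSA uses equal weights, and its partitions come from axis-parallel cuts.

**Problem 2.1.** Determine
$$\rho(n,r,k)=\sup_W\ \inf_{A}\ \frac{\mathrm{Error}_A(W)}{\mathrm{Opt}(W)},$$
where $W$ ranges over nonzero workloads of rank at most $r$ on $n$ cells, and $A$ over $k$-level strategies.

## 3 Theoretical Analysis

### 3.1 The level bound

For $1\le d\le n$ and $k\ge 1$, put
$$\theta_d=\Big(\frac d{d+2}\Big)^{k-1},\qquad \Lambda_d=\min\Big\{d,\ 1+\theta_d\ln\frac nd\Big\},\qquad F(d)=\Big(\frac nd\Big)^{\theta_d}\Lambda_d^{\,1-\theta_d}.$$

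**Theorem 3.1 (Level bound).** *For all $1\le r\le n$ and $k\ge1$,*
$$c\max_{1\le d\le r}F(d)\ \le\ \rho(n,r,k)\ \le\ C\max_{1\le d\le r}F(d).$$
*The lower bound remains true if $A$ may be any $k$-sparse predicate strategy.*

The idea is that a predicate strategy writes each column of $W$ as a sum of at most $k$ shared vectors, one for each query containing that cell. Small error permits only a few long vectors, so the first terms of these sums can reach only a few points. The remainder is then large, which forces the next term to be long too. In dimension $d$, each term can multiply the number of available bits by only about $1+2/d$. The factor $\Lambda_d$ arises because all terms share one sensitivity budget. App. B.1 turns this into a volume estimate.

**Corollary 3.1.**

1. *For fixed $r$ and $k$, $\rho(n,r,k)=\Theta\big(n^{(r/(r+2))^{k-1}}\big)$.*
2. *Let $k^*=\ln\ln(en/r)/\ln(1+2/r)$. If $k\ge1+\max\{r,k^*\}$, then $\rho(n,r,k)\le C$. Conversely, $\rho(n,r,k)\le B$ implies $k\ge k^*-O_B(r)$.*

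**Example 3.1.** For two queries, the worst ratios with one, two, three and four levels have orders $n$, $n^{1/2}$, $n^{1/4}$ and $n^{1/8}$. A constant ratio takes $\log_2\ln n\pm O(1)$ levels.

### 3.2 Predicate workloads and sparse strategies

The hard workloads in Thm. 3.1 have generic real coefficients. Once the rank is unrestricted, predicate queries are just as hard, and real coefficients in the strategy do not help.

**Theorem 3.2.** *Let $2\le k\le n$ and $L=k\ln(en/k)$. Then $\rho(n,n,k)\le Cn/L$. Conversely, there is a nonzero workload $W$ of at most $CL$ predicate queries such that every real $k$-sparse strategy $A$ has*
$$\mathrm{Error}_A(W)\ge c\,\frac nL\,\mathrm{Opt}(W).$$

Thus polylogarithmically many levels can lose a factor $n/\mathrm{polylog}(n)$, even on polylogarithmically many predicate queries. The singular value bound is at most $\mathrm{Opt}(W)$, so the ratio to that bound is at least as large.

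### 3.3 Unlimited levels

**Theorem 3.3.** *Every workload $W$ has a level strategy, with at most three queries per level, whose error is at most $\frac{8\pi}9\mathrm{Opt}(W)$. No smaller constant holds for all domains and workloads, whatever the number and size of the levels.*

This theorem adapts the Gaussian rounding and gap construction of Khot and Naor [8, 9]. Its second assertion uses the propeller theorem [7, 16], which is stated in App. A. Our other results do not depend on that theorem.

## 4 Strategy Selection

To match the level bound, we expand each column of an optimal strategy in digits, and let each level read a block of digits.

**Lemma 4.1 (Digits).** *There is an absolute constant $C_0$ such that for every $d$ there are vectors $b_1,\dots,b_{16d}\in\{\pm1\}^d$ with the following property. For any permutation $\pi$ of $\{1,\dots,d\}$, put*
$$\varphi_t=\frac{b_t}d\quad(t\le16d),\qquad \varphi_{(15+p)d+s}=\frac{C_02^{-p}}{\sqrt d}\,e_{\pi(s)}\quad(p\ge1,\ 1\le s\le d).$$
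*Then every $a\in\mathbb R^d$ with $|a|\le1$ equals $\sum_t\xi_t\varphi_t$ for some digits $\xi_t\in\{\pm1\}$.*

**Program 4.1 (Digit levels).** The input is a workload of rank at most $d$ and a limit $k$.

1. Take $W=VA$ in normal form. Choose $\pi$ uniformly at random, and expand each $a_i$ as in Lemma 4.1.
2. Put $q=d/(d+2)$, $\alpha=\theta_d\log_2\frac{n}{d\Lambda_d}$, and $T_j=\big\lceil\frac{\alpha d}2(q^{-j}-1)+4j\big\rceil$.
3. For $j=1,\dots,k-1$, form a level of weight $q^j/d$. Two cells lie in the same part when their digits agree in positions $T_{j-1}+1,\dots,T_j$.
4. Add the identity level with weight $1/2$.

Later digits are smaller, so later levels can afford more parts. The identity level corrects whatever remains.

**Proposition 4.1.** *If $F(d)\le2^{-32}n/d$, the expected error of Program 4.1 is at most $CF(d)\,\mathrm{Opt}(W)$.*

When this condition fails, we apply the program to a part of the workload of lower rank, and leave the rest to the identity level. App. B.2 gives the details.

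## 5 Related Work

The matrix mechanism is due to Li et al. [11]. Levels and LSA come from [12], which is the closest earlier work, and [13] develops the singular value bound further. Edmonds, Nikolov and Ullman [6] compare unrestricted factorizations with other private mechanisms. For marginals, structured strategies that are exactly optimal are known [10, 18]. Arkhipov and Kalinin [2] prove a lower bound for prefix queries under $L_1$ sensitivity when both factors are 0/1 matrices. Here the workload varies, the sensitivity is $L_2$, and reconstruction is unrestricted. We know of no earlier tradeoff between the number of levels and the ratio to the optimal strategy.

Writing vectors as sums of codewords is known as additive quantization [3]. There one usually fixes the codebook sizes and minimizes distortion. We require exact representation and pay for the weighted squared lengths of all codewords. Lemma 4.1 combines a Kashin-type representation, used for quantization by Lyubarskii and Vershynin [15], with Spencer's theorem [17]. The Gaussian comparison in Lemma A.1 follows the standard proof of Chevet's inequality.

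Khot and Naor [8, 9] found the constant $8\pi/9$ in kernel clustering and posed the propeller conjecture. It was proved by OpenAI [16], and Heilman [7] simplified the proof.

## 6 Conclusion

Level strategies are always within a factor $8\pi/9$ of optimal, but a constant ratio can require $\Omega(n)$ levels. Thm. 3.1 gives the whole tradeoff in terms of the rank. We have not optimized its constants. Our hard workloads are not range workloads, so the results are consistent with the experiments in [12]. They show that a guarantee for few levels must rely on the structure of the workload.

## A Geometric Tools

For compact $T\subset\mathbb R^D$, let $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$, where $g$ is a standard Gaussian vector. Let $B^D$ be the unit ball. We use the following known results.

- **Urysohn's inequality** [4]. $\mathrm{vol}(T)\le(w(T)/\mathbb E|g|)^D\,\mathrm{vol}(B^D)$. Also $\mathbb E|g|\ge\sqrt{D/2}$ and $(4/D)^{D/2}\le\mathrm{vol}(B^D)\le(2\pi e/D)^{D/2}$.
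- **Unions.** By Gaussian concentration, if $T_1,\dots,T_M\subset aB^D$, then $w(\bigcup_j T_j)\le\max_jw(T_j)+a\sqrt{2\ln M}$.
- **Sudakov–Fernique** [1]. Let $X,X'$ be bounded Gaussian processes with equal means. If $\mathrm{Var}(X_s-X_t)\le \mathrm{Var}(X'_s-X'_t)$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup X'$.
- **Rounding** [14, 17]. Let $B$ have $M$ columns, at most $M$ rows, and entries in $[-1,1]$. For each $y\in[-1,1]^M$ there is $\xi\in\{\pm1\}^M$ with $\|B(y-\xi)\|_\infty\le C\sqrt M$.
- **Propeller theorem** [16; 7, Thm. 1.1]. Every finite measurable partition $(S_j)$ of $\mathbb R^D$ satisfies $\sum_j|\mathbb E[g\,1_{g\in S_j}]|^2\le 9/(8\pi)$.

The lower bounds in Thms. 3.1 and 3.2 split a strategy into a part $\hat A$ that we enumerate and a part $B$ that we do not. The next lemma handles all choices of $B$ and $V$ together.

**Lemma A.1 (Width).** *Let $E>0$ and $R=E/d$. Fix a matrix $\hat A$ with $n$ columns and $\Delta(\hat A)\le1$. Fix scales $\sigma_i>0$ with $E/n\le\sigma_i^2<R$, and put $y_i=\ln(R/\sigma_i^2)$ and $\Sigma=\mathrm{diag}(\sigma_i)$. Let $T$ be the set of $d\times n$ matrices $V(\hat A+B)+Z$ such that, for all $i$,*
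$$\|V\|_F^2\le E,\qquad\Delta(B)\le1,\qquad\sum_t|B_{ti}||v_t|\le\sigma_i\sqrt{d/y_i},\qquad|z_i|\le3\sigma_i.$$
*Then $w(T\Sigma^{-1})\le8n\sqrt d$.*

*Proof.* Let $G$ be a $d\times n$ standard Gaussian matrix with columns $g_i$. The term $Z$ contributes at most $3n\sqrt d$ to the width. The term $V\hat A$ contributes at most
$$\sqrt E\ \mathbb E\|G\Sigma^{-1}\hat A^T\|_F\le\sqrt{Ed}\,\|\hat A\Sigma^{-1}\|_F\le n\sqrt d.$$

For the term $VB$, put $\tau_i=\sqrt{2y_i}$ and
$$Y=\sup_{|v|=1}\Big(\sum_i\sigma_i^{-2}\big(|\langle g_i,v\rangle|-\tau_i\big)_+^2\Big)^{1/2}.$$
Bound $|\langle g_i,v_t\rangle|$ by $\tau_i|v_t|$ plus the excess over that value. Cauchy–Schwarz, first in $i$ and then in $t$, gives
$$\langle G,VB\Sigma^{-1}\rangle\le\sum_i\frac{\tau_i}{\sigma_i}\sum_t|B_{ti}||v_t|+\|V\|_F\|B\|_FY\le n\sqrt{2d}+\sqrt{En}\,Y.$$

Now $Y$ is the supremum of $\langle v,Gx\rangle-\sum_i\tau_i|x_i|$ over $|v|=1$ and $|\Sigma x|\le1$. On this set $|x|^2\le n/E$, so
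$$\|vx^T-v'x'^T\|_F^2=|x-x'|^2+\langle x,x'\rangle|v-v'|^2\le|x-x'|^2+\tfrac nE|v-v'|^2.$$
Apply Sudakov–Fernique with the process $\sqrt{n/E}\,\langle h,v\rangle+\langle h',x\rangle-\sum_i\tau_i|x_i|$, where $h,h'$ are independent standard Gaussian vectors. Since $\mathbb E(|h'_i|-\tau_i)_+^2\le e^{-\tau_i^2/2}=\sigma_i^2/R$, we get
$$\mathbb EY\le\sqrt{nd/E}+\sqrt{n/R}=2\sqrt{nd/E}.$$
The total width is at most $(3+1+\sqrt2+2)\,n\sqrt d$. ∎

## B Proof of Main Theorems

When $d$ is fixed, write $N=n/d$, $q=d/(d+2)$, $\theta=\theta_d$, $\Lambda=\Lambda_d$ and $F=F(d)$. We will use
$$\sum_{j\ge1}q^j=\frac d2,\qquad q^d\le\frac13,\qquad1\le\Lambda\le N^\theta,\qquad N^\theta\le F\le\min\{N,N^{2\theta}\}. \tag{2}$$

### B.1 The lower bound in Theorem 3.1

Fix $d\le r$. Let $\rho'$ be the worst ratio for $k$-sparse predicate strategies on $d\times n$ workloads. Then $\rho'\ge1$, and the identity strategy gives $\rho'\le n$. We prove $\rho'\ge cF$. If $k>n^2$, then $\theta\le3^{-n}$ and $F\le2$, so assume $k\le n^2$.

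Put $R=20\rho'$ and $E=Rd$. Let $\Omega=(B^d)^n$ be the set of workloads whose columns lie in the unit ball. By (1), every $W\in\Omega$ equals $VA$ for a $k$-sparse predicate strategy $A$ with $\Delta(A)\le1$ and $\|V\|_F^2\le E/10$. After zero rows are deleted, $A$ has at most $nk$ rows. Let $\sqrt{\beta_t}$ be the nonzero value in row $t$.

**Step 1: profiles.** Replace $\beta_t$ by the largest power of two that is at most $(\beta_t+1/k)/2$, and rescale $v_t$ to preserve $VA$. By sparsity, we still have $\Delta(A)\le1$. Each new weight is at least $1/(4k)$ and at least a quarter of the old weight. Hence $\|V\|_F^2\le 4E/10$.

Let $u_t$ be the smallest number of the form $E2^{-s}$, with $s$ an integer, that is at least $|v_t|^2+E/(10nk)$. Then $\sum_tu_t\le E$. Sort the rows by the pair $(\beta_t,u_t)$, and call the resulting list of pairs the *profile*. There are $O(\ln^2(2nk))$ possible pairs, and a profile is determined by their multiplicities. So the number of profiles is at most
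$$(nk+1)^{O(\ln^2(2nk))}\le C_1^n$$
for an absolute constant $C_1\ge1$.

**Step 2: scales.** Fix an absolute constant $0<\eta\le e^{-3}$ with $48C_1(e\sqrt\eta)^{1/2}<1$. Given a profile and a set $H$ of rows, define
$$\sigma(H)=\sqrt\eta\prod_{t\in H}(u_t/R)^{1/d},\qquad y(H)=\ln\frac R{\sigma(H)^2}.$$
These scales satisfy a Kraft-type inequality:
$$\sum_H\sigma(H)^d=\eta^{d/2}\prod_t(1+u_t/R)\le(e\sqrt\eta)^d. \tag{3}$$
Let $y_0=y(\emptyset)=\ln(R/\eta)\ge3$. By (3), $y(H)\ge y_0-2\ge1$ for every $H$. Put $\lambda=\min\{d,y_0-2\}$.

**Lemma B.1 (Stopping).** *Let $S$ be a set of at most $k-1$ rows with $\sum_{t\in S}\beta_t\le1$. Some $H\subseteq S$ satisfies both*
$$\sum_{t\in S\setminus H}\sqrt{\beta_tu_t}\le\sigma(H)\max\{1,\sqrt{d/y(H)}\}, \tag{4}$$
$$\theta\,(y(H)-\ln\lambda)\le y_0-\ln\lambda+5. \tag{5}$$

*Proof.* Number the rows of $S$ so that $\ell_t=\sqrt{\beta_tu_t}$ is nonincreasing. In this proof, let $\sigma_j,y_j$ be the values for $H=\{1,\dots,j\}$, and put $x_j=y_j-\ln\lambda$. Since $y_j\ge\lambda\ge2\ln\lambda$, we have $x_j\ge y_j/2>0$.

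Suppose (4) fails at $j$. Put $D=\max\{1,d/y_j\}$, so that $D\lambda\le d$ and $1/D\le2x_j/d$. Because $\sum_{b\ge1}e^{-(b-1)/(4D)}\le5D$, there is $b\ge1$ with $j+b\le|S|$ and
$$\ell_{j+b}\ge\frac{\sigma_j}{5\sqrt D}\,e^{-(b-1)/(4D)}.$$
The same bound holds for every $\ell_t$ with $j<t\le j+b$. For these $t$,
$$\ln\frac R{u_t}=\ln\frac{R\beta_t}{\ell_t^2}\le y_j+\frac{b-1}{2D}+\ln(25D\beta_t)\le x_j+\frac{(b-1)x_j}d+3+d\beta_t.$$
The last step uses $D\lambda\le d$ and $\ln(25z)\le3+z$.

By definition, $x_{j+b}=x_j+\frac2d\sum_{t=j+1}^{j+b}\ln(R/u_t)$. The binomial theorem gives $1+2b/d+2b(b-1)/d^2\le q^{-b}$. Therefore
$$q^{j+b}x_{j+b}\le q^jx_j+\sum_{t=j+1}^{j+b}\Big(\frac{6q^t}d+2\beta_t\Big).$$

Start at $j=0$, and move from $j$ to $j+b$ until (4) holds. This happens at $j=|S|$ at the latest. The added terms total at most $3+2$, so the final index has $q^jx_j\le x_0+5$. Since $q^j\ge\theta$, this proves (5). ∎

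**Step 3: covering the workloads.** Suppose, for a contradiction, that
$$y_0-\ln\lambda+5\le\theta(\ln N-\ln\lambda). \tag{6}$$
Then every $H$ supplied by Lemma B.1 has $y(H)\le\ln N$, that is, $\sigma(H)^2\ge E/n$. Taking $S=\emptyset$ shows that $E/n\le\eta<1$.

Almost every $W\in\Omega$ has columns that are linearly independent over $\mathbb Q$. Fix such a $W$ and its factorization from Step 1. Call row $t$ *heavy* if $|v_t|^2>2E/n$. There are fewer than $n/2$ heavy rows.

Call a cell *exceptional* if every row containing it is heavy. The 0/1 incidence vectors of the exceptional cells are independent over $\mathbb Q$, since a relation among them would give the same relation among columns of $W$. They are supported on the heavy rows, so fewer than $n/2$ cells are exceptional.

We now write $W=V(\hat A+B)+Z$, one column at a time.

- For an exceptional cell $i$, take $\sigma_i=1$ and $z_i=w_i$, with zero columns in $\hat A$ and $B$.
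- For any other cell $i$, choose a row containing it that is not heavy, and put that row's contribution in $z_i$. Apply Lemma B.1 to the other rows containing $i$ to obtain $H_i$, and take $\sigma_i=\sigma(H_i)$. Put the entries in rows $H_i$ into $\hat A$. If $y(H_i)<d$, put the remaining entries into $B$. Otherwise add their contribution to $z_i$.

For a cell of the second kind, (4) gives the required bound on column $i$ of $B$, and $|z_i|\le\sqrt{2E/n}+\sigma_i\le3\sigma_i$. So $W$ lies in a set $T$ as in Lemma A.1. This set depends only on the profile, the set of exceptional cells, and the sets $H_i$.

**Step 4: volume.** Lemma A.1 and Urysohn's inequality in dimension $dn$ give
$$\frac{\mathrm{vol}(T)}{\mathrm{vol}(\Omega)}\le\frac{(8\sqrt{2n})^{dn}\,(2\pi e/(dn))^{dn/2}}{(4/d)^{dn/2}}\prod_i\sigma_i^d\le24^{dn}\prod_i\sigma_i^d.$$
Sum over the sets $H_i$ using (3), recalling that at least $n/2$ cells are not exceptional. Then sum over exceptional sets and profiles. Together the sets $T$ cover a fraction of $\Omega$ that is at most
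$$C_1^n\,2^n\,24^{dn}\,(e\sqrt\eta)^{dn/2}<1.$$
This contradicts Step 3. Hence (6) is false, and
$$y_0+5>\theta\ln N+(1-\theta)\ln\lambda.$$
In particular $1+\theta\ln N\le y_0+6\le9(y_0-2)$, so $\lambda\ge\Lambda/9$. It follows that $20\rho'=\eta e^{y_0}\ge\eta e^{-5}F/9$. ∎

### B.2 The upper bound in Theorem 3.1

**Proof of Lemma 4.1.** Let $B$ be a random $d\times16d$ sign matrix with columns $b_t$. For a unit vector $x$, Khintchine's inequality gives $\mathbb E\|B^Tx\|_1\ge16d/\sqrt2$. Symmetrization and contraction give
$$\mathbb E\sup_{|x|=1}\big(\mathbb E\|B^Tx\|_1-\|B^Tx\|_1\big)\le2\,\mathbb E\Big|\sum_tb_t\Big|\le8d.$$
So some $B$ satisfies $\|B^Tx\|_1\ge d|x|$ for all $x$. By duality, each $a$ in the unit ball equals $By/d$ for some $y\in[-1,1]^{16d}$.

Round $y$ to signs as in App. A. This gives the first $16d$ digits, and leaves a remainder whose coordinates are at most $C_0/\sqrt d$ in absolute value. Every number in $[-1,1]$ has the form $\sum_{p\ge1}\pm2^{-p}$, which gives the other digits. ∎

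**Proof of Proposition 4.1.** Scale $W$ so that $\|V\|_F^2=\mathrm{Opt}(W)=1$. The columns of $V$ are orthogonal, so $|Vz|^2=\sum_s|v_s|^2z_s^2$. Hence, for all $t$, all $T\ge16d$ and all choices of digits,
$$\mathbb E_\pi|V\varphi_t|^2\le\frac{C4^{-t/d}}{d^2},\qquad\Big|V\sum_{t>T}\xi_t\varphi_t\Big|^2\le\frac{C4^{-T/d}}d. \tag{7}$$

To each part of level $j$, assign the vector $V\sum_{T_{j-1}<t\le T_j}\xi_t\varphi_t$, using the digits its cells share. To cell $i$ in the identity level, assign the rest of $Va_i$. Each $w_i$ is then the sum of the vectors of the parts containing $i$. The weights sum to at most 1 by (2). So the error is at most the sum of the squared lengths of these vectors, each divided by the weight of its level.

Let $m_j=T_j-T_{j-1}\le\alpha q^{-(j-1)}+5$. Since $0\le\alpha\le\theta\log_2N$,
$$m_j-\frac{2T_{j-1}}d\le\alpha+5-\frac{8(j-1)}d,\qquad\min\{m_j,d\}\le5q^{-j}\Lambda.$$
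Summing over all $2^{m_j}$ digit patterns cancels the cross terms. So the squared lengths in level $j$ total at most $2^{m_j}\sum_{T_{j-1}<t\le T_j}|V\varphi_t|^2$. By (7), the expected contribution of levels $1,\dots,k-1$ is at most
$$C\sum_j\frac d{q^j}\cdot\frac{2^{m_j}\min\{m_j,d\}\,4^{-T_{j-1}/d}}{d^2}\le\frac{C2^\alpha\Lambda}d\sum_{j\ge1}q^{-2j}256^{-j/d}\le CF.$$
Here we used $q^{-2}\le e^{4/d}$, $e^4<256$ and $2^\alpha\Lambda=F$.

Finally, $T_{k-1}\ge\frac{\alpha d}2(1/\theta-1)=\frac d2\log_2(N/F)\ge16d$. By (7), the identity level contributes at most $CN4^{-T_{k-1}/d}\le CF$. ∎

**Completing the upper bound.** Take $W=VA$ in normal form, with $r$ rows in $A$ and $\|V\|_F=1$. If $r$ satisfies the condition of Prop. 4.1, we are done. Otherwise let $d\le r$ be the smallest positive integer that violates it. Then $n/d<2^{32}F(d)$.

Let $P$ project onto the first $d-1$ left singular vectors of $A$. Since $\|A\|_F^2\le n$, the $d$th singular value of $A$ is at most $\sqrt{n/d}$. Hence $\|V(I-P)A\|_F^2\le n/d$.

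If $d=1$, the identity strategy suffices. Otherwise $VPA$ has rank at most $d-1$ and $\mathrm{Opt}(VPA)\le1$. Prop. 4.1 gives a $k$-level strategy with error at most $CF(d-1)$ on $VPA$. Its identity level answers $V(I-P)A$ with error at most $2n/d$. Adding the two reconstructions gives error at most $C(F(d-1)+F(d))$ on $W$. ∎

**Proof of Corollary 3.1.** Part 1 holds because $1\le\Lambda_d\le r$ and $\theta_d$ is nondecreasing in $d$.

For part 2, suppose $k-1\ge\max\{r,k^*\}$. For every $d\le r$,
$$\theta_d\ln(n/d)\le\theta_r\ln(n/r)+3^{-r/d}\ln(r/d)\le2,$$
so $F(d)\le e^4$ by (2). Conversely, $\rho\le B$ implies $\theta_r\ln(en/r)\le1+\ln(B/c)$. Take logarithms and use $1/\ln(1+2/r)\le r$. ∎

### B.3 Proof of Theorem 3.2

**Upper bound.** Put $M=n/k$. By Thm. 3.1, it suffices to show that $F(d)\le CM/\ln(eM)$ for every $d$. Let $s=2(k-1)/(d+2)$. Then $\theta\le e^{-s}$ and $N\le3Ms$. There are three cases.

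- If $s\ge1$, then $F\le(3Ms)^{2e^{-s}}\le CM^{2/e}$.
- If $N\le\sqrt M$, then $F\le\sqrt M$.
- Otherwise $s<1$, $1-\theta\ge s/2$ and $N>\sqrt M$. Since $\Lambda\le2\sqrt N$, we get $F=N(\Lambda/N)^{1-\theta}\le6Ms\,M^{-s/8}$.

Each of these bounds is at most $CM/\ln(eM)$.

**Lower bound.** Put $\gamma=1/30$ and $d=\lceil L/\gamma^2\rceil$. If $n\le d$, then $n/L\le C$ and any nonzero predicate query suffices. Otherwise put $E=\gamma^2nd$ and $\sigma_i=\sigma=\sqrt{E/n}$. In Lemma A.1 this gives $y_i=\ln(n/d)\le L/k$.

Suppose every $W\in\{0,1\}^{d\times n}$ equals $VA$, with $A$ $k$-sparse, $\Delta(A)\le1$ and $\|V\|_F^2\le E$. We may assume that $A$ has $nk$ rows, ordered so that $|v_t|$ is nonincreasing. Then $|v_t|\le\sigma\sqrt{n/t}$.

Obtain $\hat A$ by rounding the entries of each row $t\le n$ toward zero to multiples of $\sqrt{t/(nk)}$, and setting the other rows to zero. Let $B=A-\hat A$. Both matrices have column norms at most 1. Each of the two groups of rows contributes at most $\sigma\sqrt k$ to the sum below, so
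$$\sum_t|B_{ti}||v_t|\le2\sigma\sqrt k\le\sigma\sqrt{d/y_i}.$$
By Lemma A.1, the workloads sharing one matrix $\hat A$ form a set of width at most $8\sigma n\sqrt d=8\gamma nd$.

Next we count the matrices $\hat A$. A column $a$ has norm at most 1 and at most $k$ nonzero entries. Therefore
$$1\le(en/k)^k\prod_{t:\,a_t\ne0}\frac kn\,e^{-ka_t^2}.$$
Summing over the grid, the number of possible columns is at most
$$e^L\prod_{t\le n}\Big(1+\frac kn\sum_{m\in\mathbb Z\setminus\{0\}}e^{-m^2t/n}\Big)\le\exp\Big(L+\frac kn\sum_{t\le n}\sqrt{\frac{\pi n}t}\Big)\le e^{5L}.$$
So there are at most $e^{5\gamma^2nd}$ matrices $\hat A$. The cube $\{0,1\}^{d\times n}$ has width $nd/\sqrt{2\pi}$ and lies in the ball of radius $\sqrt{nd}$. The estimate for unions now gives $1/\sqrt{2\pi}\le(8+\sqrt{10})\gamma$, which is false.

Hence some $W\in\{0,1\}^{d\times n}$ has error greater than $\gamma^2nd$ under every $k$-sparse strategy. By (1), $\mathrm{Opt}(W)\le d^2$, so the ratio is at least $\gamma^2n/d\ge cn/L$. ∎

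### B.4 Proof of Theorem 3.3

**Upper bound.** Take an optimal factorization $W=VA$ with $\Delta(A)\le 1$. Append rows to $A$, and zero columns to $V$, so that every $|a_i|=1$.

Let $S_1,S_2,S_3$ be three $120^\circ$ sectors partitioning the plane. Integration in polar coordinates shows that their Gaussian moments $\mu_s=\mathbb E[g1_{g\in S_s}]$ have $|\mu_s|^2=3/(8\pi)$. Draw a standard Gaussian matrix $G$ with two rows, and partition the cells according to the sector containing $Ga_i$. Let $A'$ contain each of the finitely many possible levels, weighted by its probability. Then $\Delta(A')=1$.

For $x\in\mathbb R^n$, put $f_s=\sum_ix_i1_{Ga_i\in S_s}$. Since $\mathbb E[G\mid Ga_i]=(Ga_i)a_i^T$, we have $\mathbb E[f_sG]=\mu_s(Ax)^T$. The entries of $G$ are orthonormal random variables, so Bessel's inequality gives
$$|A'x|^2=\sum_s\mathbb Ef_s^2\ge\frac9{8\pi}|Ax|^2.$$
Thus $A=QA'$ for a matrix $Q$ of operator norm at most $\sqrt{8\pi/9}$. The factorization $W=(VQ)A'$ proves the bound.

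**Lower bound.** Fix $d\ge2$ and $0<\zeta<1$. For sufficiently large $n$, divide the unit sphere of $\mathbb R^d$ into $n$ measurable pieces of equal measure and diameter at most $\zeta$. Let $K_i$ be the cones over these pieces, and put $w_i=n\,\mathbb E[g1_{g\in K_i}]$. With $\mu=\mathbb E|g|$, we have $(1-\zeta)\mu\le|w_i|\le\mu$. By (1), $\mathrm{Opt}(W)\le d\mu^2$.

Let $A$ be any level strategy, scaled so that its weights sum to 1. Each level groups the cones into a partition of $\mathbb R^d$, so the propeller theorem gives $\|WA^T\|_F^2\le9n^2/(8\pi)$. If $W=VA$, then
$$n(1-\zeta)^2\mu^2\le\|W\|_F^2=\langle V,WA^T\rangle\le\|V\|_F\,n\sqrt{9/(8\pi)}.$$
Therefore
$$\frac{\mathrm{Error}_A(W)}{\mathrm{Opt}(W)}\ge\frac{8\pi}9(1-\zeta)^4\,\frac{\mu^2}d.$$
The right side tends to $8\pi/9$ as $\zeta\to0$ and $d\to\infty$. ∎
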